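# Convergence rates of policy improvement-value determination procedures that do not depend on the number of actions

Claude

*Autonomous unpublished manuscript*

## § 0. Introduction

This paper bounds the error of the value oriented procedures of Wessels and van Nunen [1], and of averaged versions of them, uniformly in the number of actions.

The process has states $1,\dots,N$, a finite set of actions in each state, and a discount factor $\beta\in(0,1)$. Its optimal return is $v^*$. In [1] a stopping time $\tau$ generates a policy improvement operator with contraction radius $\nu$. One iteration finds a maximizing decision rule and applies the operator of that rule $\lambda$ times; each application will be called a *sweep*. Suppose that $\tau$ is nonzero and transition memoryless, that the rewards are nonnegative and that $v_0=0$. Theorem 2.1 of [1] then says that the iterates $v_n$ increase to $v^*$ at least as fast as they do for $\lambda=1$. This gives an error of order $\nu^n$, although $\lambda n$ sweeps have been made.

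Later work also admits a weighted average of the sweeps, with weight $w_k$ on the $k$-th one [4], [5]. The natural rate is then $\rho=\sum_k w_k\nu^k$, which is $\nu^\lambda$ for the procedure of [1]. The published estimates are of two kinds:

- global estimates, valid from any start, whose rate is $\nu$ whatever the number of sweeps ([6], [7], [8]);
- estimates with rate $\rho$, valid once an optimal rule has been found, or asymptotically if the transition matrices of the chosen rules converge to that of an optimal rule ([2], [3], [4], [9]).

The time needed to find an optimal rule is unbounded even with three states and four actions [10]. For exact value determination there are bounds free of the rewards, but they grow with the number of actions ([11], [12], [13]). With compact action sets that method converges superlinearly [14].

In § 1 we describe the procedures. In § 2 we prove two global bounds. Both allow any nonzero stopping time, any rewards and any start, and neither involves the number of actions. Below, $E_0$ measures the initial error.

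- Suppose $w_k\ge c\sum_{l\ge k}w_l$ for some $c>0$ and all $k$, as for the plain average of $\lambda$ sweeps. Then
$$\|v^*-v_n\|\le K\rho^nE_0,$$
where $K$ depends only on $N$, $\nu$ and $c$. The procedure of [1] obeys such a bound if its matrices have diagonals bounded away from zero. Our $\log K$ is exponential in $N$.
- For arbitrary weights and $N\ge2$, the bound holds with $K$ replaced by $\exp(Cn^{1-2/(N+1)})$, where $C$ depends only on $N$, $\nu$ and $\rho$. So the procedure of [1] has rate $\nu^\lambda$ up to a subexponential factor.

In § 3 we show that such a factor is unavoidable. For $\tau\equiv1$, $\lambda\ge4$ and $N\ge\lambda+10$, the procedure of [1] can lose a factor $\exp(\gamma n^{1-2/(N-\lambda-7)})$ with $\gamma>0$. Some extensions and open points are collected in § 4.

## § 1. Policy improvement-value determination procedures

Let $\tau\ge1$ be a stopping time for the sequence of states $i_0,i_1,\dots$, and let $r_t$ be the reward at time $t$. For a decision rule $D$, possibly history dependent, put
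$$(L^Dv)(i):=\mathbb E_D\Big(\sum_{t<\tau}\beta^tr_t+\beta^\tau v(i_\tau)\ \Big|\ i_0=i\Big).$$
We need only the following facts ([1], Lemma 1.1 and Theorem 1.1).

**(A)** $L^Dv=r^D+Q^Dv$, where $Q^D$ is a nonnegative matrix with row sums at most $\nu$, and $\nu\in(0,1)$ does not depend on $D$. For each $v$, some $D$ attains $Uv:=\max_DL^Dv$ in all components. The fixed point of $U$ is $v^*$.

**Notation.** The norm $\|\cdot\|$ is the supremum norm, $|\cdot|$ is the Euclidean norm, and $e$ is a vector of ones. Logarithms are natural. The fixed point of $L^D$ is $v^D$; for memoryless $D$ this is the return of $D$.

**Definition 1.1.** Let $w_1,w_2,\dots\ge0$ have sum 1, and let $v_0\in\mathbb R^N$. For $n\ge1$ choose any $D_n$ with $L^{D_n}v_{n-1}=Uv_{n-1}$, and put
$$v_n:=\sum_{k\ge1}w_k(L^{D_n})^kv_{n-1}.$$
We write $W_k:=\sum_{l\ge k}w_l$ and $\rho:=\sum_kw_k\nu^k$.

**Examples.**

1.1. $w_\lambda=1$. This is the procedure of [1], and $\rho=\nu^\lambda$.

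1.2. $w_1=\dots=w_\lambda=1/\lambda$. Here $w_k\ge W_k/\lambda$.

1.3. $w_k=c(1-c)^{k-1}$ for all $k$. This is the lambda policy iteration of [4]. Here $w_k=cW_k$ and $\rho=c\nu/(1-(1-c)\nu)$.

1.4. As in 1.3 for $k<\lambda$, with the remaining weight on $k=\lambda$. This needs only the sweeps of 1.1. Here $w_k\ge cW_k$ and $\rho\le\nu^\lambda+(\lambda-1)c$.

We first make all row sums equal. Add an absorbing state $0$, at which $r^D$, $v^*$, $v^D$ and all $v_n$ vanish. Complete $Q^D/\nu$ to a stochastic matrix $P^D$ by sending the missing mass to $0$. Then $L^Dv=r^D+\nu P^Dv$ on $\mathbb R^{N+1}$.

As in [11]–[13], a rule is measured by its *cost* $g^D:=v^*-L^Dv^*\ge0$. By (A), some rule $D^*$ has cost zero. Put
$$T^Dx:=g^D+\nu P^Dx,\qquad Tx:=\min_DT^Dx .$$

An arbitrary start is handled by the customary constant shift (see e.g. [8]). Define
$$u:=\frac{\max_{0\le i\le N}(v_0-Uv_0)(i)}{1-\nu}\ge0,\qquad x_n:=v^*-v_n+\rho^nu\,e,\qquad E_n:=\max_{0\le i\le N}x_n(i).$$
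Then $E_0\le2\|Uv_0-v_0\|/(1-\nu)$. If $Uv_0\ge v_0$, as in [1], then $u=0$ and $E_0=\|v^*-v_0\|$.

**Lemma 1.1.** For $n\ge1$ we have $T^{D_n}x_{n-1}=Tx_{n-1}$ and $x_n=\sum_kw_k(T^{D_n})^kx_{n-1}$. Moreover,
$$0\le v^*-v^{D_n}\le x_n\le Tx_{n-1}\le x_{n-1}.$$
Hence $E_n\le\nu E_{n-1}$, and both $\|v^*-v_n\|$ and $\|v^*-v^{D_n}\|$ are at most $E_n$.

**Proof.** For every real $a$,
$$T^D(v^*-v+ae)=v^*-L^Dv+\nu ae .$$
This gives the two equalities. With the choice of $u$ it also gives $Tx_0\le x_0$.

Suppose $Tx_{n-1}\le x_{n-1}$. Then $y_k:=(T^{D_n})^kx_{n-1}$ decreases to the fixed point of $T^{D_n}$, which is $v^*-v^{D_n}=(I-\nu P^{D_n})^{-1}g^{D_n}\ge0$. The displayed chain follows. The induction continues because $Tx_n\le T^{D_n}x_n=\sum_kw_ky_{k+1}\le x_n$.

Next, $x_n\le T^{D^*}x_{n-1}\le\nu E_{n-1}e$. Finally, $v^*(i)-v_n(i)=x_n(i)-x_n(0)$ is a difference of two numbers in $[0,E_n]$. ∎

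For $u=0$ this contains the monotone convergence theorem of [1].

If some $E_n$ vanishes, so do all later ones. We therefore consider only indices $n$ with $E_{n-1}>0$, and put
$$P_n:=P^{D_n},\qquad f_n:=\frac{g^{D_n}}{\nu E_{n-1}},\qquad \delta_n:=e-\frac{x_{n-1}}{E_{n-1}}\in[0,1]^{N+1}.$$

**Lemma 1.2.** For $m>n\ge1$,
$$\frac{x_n}{E_{n-1}}=\rho e+\sum_kW_k\nu^kP_n^{k-1}f_n-\sum_kw_k(\nu P_n)^k\delta_n, \tag{1}$$
$$0\le f_n\le P_n\delta_n\le e, \tag{2}$$
$$P_m\delta_n\le P_n\delta_n-f_n+\nu^{m-n}f_m. \tag{3}$$

**Proof.** We have
$$\frac{(T^{D_n})^kx_{n-1}}{E_{n-1}}=\sum_{j=1}^k\nu^jP_n^{j-1}f_n+\nu^ke-(\nu P_n)^k\delta_n .$$
Averaging over $k$ gives (1). For any $D$, the inequality $T^{D_n}x_{n-1}\le T^Dx_{n-1}$ reads
$$f_n-P_n\delta_n\le \frac{g^D}{\nu E_{n-1}}-P^D\delta_n .$$
The choice $D=D^*$ gives (2). The choice $D=D_m$ gives (3), since $E_{m-1}\le\nu^{m-n}E_{n-1}$. ∎

## § 2. Upper bounds

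By (1), an iteration can miss the rate $\rho$ only through its cost $f_n$. By (3), a costly row of $P_n$ is separated by a hyperplane from all corresponding rows chosen much later. Volume arguments limit how often this can happen.

**Lemma 2.1.** Let $0<c\le1$ and $\eta>0$. Let $q_1,\dots,q_L\in[\eta,2]^d$, and let $\delta_1,\dots,\delta_L$ be nonzero nonnegative vectors with
$$q_m\cdot\delta_n\le(1-c)\,q_n\cdot\delta_n\qquad(m>n).$$
Then $L\le1+c^{-d}d\log(2/\eta)$.

**Proof.** Let $B_n$ be the convex hull of the boxes $[0,q_m]$, $m\ge n$. Its subset $B_{n+1}$ lies in the half-space $y\cdot\delta_n\le(1-c)q_n\cdot\delta_n$. Its subset $(1-c)q_n+cB_n$ lies in the opposite closed half-space and has volume $c^d\operatorname{vol}B_n$. Hence $\operatorname{vol}B_{n+1}\le(1-c^d)\operatorname{vol}B_n$, and
$$\eta^d\le\operatorname{vol}B_L\le2^d\exp\big(-(L-1)c^d\big).\qquad∎$$

**Theorem 2.1.** Let $\tau$ be any nonzero stopping time and $v_0$ any vector. Suppose that one of the following holds:

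a) $w_k\ge cW_k$ for all $k$, where $0<c\le1$;

b) $w_\lambda=1$ and $Q^D(i,i)\ge\alpha>0$ for all $D$ and $i$; in this case put $c:=\alpha^{\lambda-1}/\lambda$.

Then for all $n\ge1$,
$$\max\{\|v^*-v_n\|,\ \|v^*-v^{D_n}\|\}\le K\rho^nE_0,\qquad \log K:=\frac{5N(N+1)\log^2(4N+4)}{(1-\nu)\,c^{N+2}} .$$

**Proof.** In both cases we have, entrywise,
$$\sum_kw_k(\nu P_n)^k\ge c\sum_kW_k(\nu P_n)^k. \tag{4}$$
In case a) this is immediate. In case b), $\nu P_n\ge\alpha I$, so $(\nu P_n)^\lambda\ge\alpha^{\lambda-1}(\nu P_n)^k$ for $1\le k\le\lambda$. Averaging over $k$ gives (4).

Applying (4) to $e$ shows that $\sum_kW_k\nu^k\le\rho/c$. Put
$$\varepsilon_n:=\max\big\{0,\ \max_i(f_n-cP_n\delta_n)(i)\big\}\le1 .$$
By (1) and (4),
$$\frac{x_n}{E_{n-1}}\le\rho e+\sum_kW_k\nu^kP_n^{k-1}(f_n-cP_n\delta_n)\le\rho\Big(1+\frac{\varepsilon_n}c\Big)e .$$
Hence $E_n\le\rho^nE_0\exp(\sum_k\varepsilon_k/c)$, and it remains to bound this sum.

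Fix $\varepsilon\in(0,1)$ and a state $i\ge1$; state $0$ has no cost. Let $J$ be the set of indices $n$ with $(f_n-cP_n\delta_n)(i)>\varepsilon$. For these, $\delta_n\ne0$ by (2). Let $p_n$ be row $i$ of $P_n$, and put
$$d:=N+1,\qquad h:=\Big\lceil\frac{\log(2/\varepsilon)}{\log(1/\nu)}\Big\rceil .$$
If $n<m$ lie in $J$ and are congruent modulo $h$, then (2) and (3) give
$$p_m\cdot\delta_n\le(1-c)\,p_n\cdot\delta_n-\varepsilon/2 .$$
Since $e\cdot\delta_n\le d$, the vectors $q_n:=p_n+\frac{\varepsilon}{2d}e$ of one residue class satisfy the hypothesis of Lemma 2.1 with $\eta=\varepsilon/(2d)$. So each class contains at most $2c^{-d}d\log(4d/\varepsilon)$ elements of $J$.

Also $h\le\log(4d/\varepsilon)/(1-\nu)$. Summing over the classes and the states gives
$$\#\{n:\varepsilon_n>\varepsilon\}\le\frac{2Nd}{(1-\nu)c^d}\log^2(4d/\varepsilon).$$
The integral of the left side over $0<\varepsilon<1$ is $\sum_n\varepsilon_n$. With $\ell:=\log 4d\ge2$,
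$$\int_0^1\log^2(4d/\varepsilon)\,d\varepsilon=\ell^2+2\ell+2\le\tfrac52\ell^2 .$$
Hence $\sum_n\varepsilon_n/c\le\log K$, and Lemma 1.1 completes the proof. ∎

**Remark.** Case a) covers Examples 1.2–1.4 with no assumption on the process. The rate $\rho$ cannot be lowered, since it is exact for $\tau\equiv1$ with one state and one action. Positive diagonals, as in b), were used by van der Wal [15] to make the value oriented method converge for average rewards.

Without (4) we count separating hyperplanes by their absolute depth. The next lemma is a cap argument of the kind used by Dudley [16] for approximating convex bodies.

**Lemma 2.2.** Let $N\ge2$ and $0<t\le1$. Let $p_1,\dots,p_L$ lie in the unit ball of $\mathbb R^N$, and let $\theta_1,\dots,\theta_L$ be unit vectors with $(p_n-p_m)\cdot\theta_n\ge t$ for $m>n$. Then $L\le C_Nt^{-(N+1)/2}$, where $C_N$ depends only on $N$.

**Proof.** The caps $\{y:|y-p_n|\le1,\ (y-p_n)\cdot\theta_n>1-t\}$ are disjoint, because the unit ball around $p_m$ misses cap $n$ when $m>n$. All of them lie in the ball of radius 2. Each contains an open cone of height $t$ and base radius $\sqrt t$. Comparing volumes gives the bound. ∎

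**Theorem 2.2.** Let $N\ge2$. There is a constant $C$, depending only on $N$ and $\nu$, such that for every nonzero stopping time, all weights, every $v_0$ and all $n\ge1$,
$$\max\{\|v^*-v_n\|,\ \|v^*-v^{D_n}\|\}\le\rho^n\exp\big(C\rho^{-1}n^{1-2/(N+1)}\big)E_0 .$$

**Proof.** Put $\varphi_n:=\max_if_n(i)\le1$ and $a:=(N+1)/2>1$. By (1),
$$E_n\le\rho E_{n-1}\Big(1+\frac{\varphi_n}{\rho(1-\nu)}\Big).$$
So it suffices to show that $\sum_{k\le n}\varphi_k=O(n^{1-1/a})$. All implied constants depend only on $N$ and $\nu$.

Fix $\varepsilon\in(0,1]$, a state $i$, and an integer $h\ge1$ with $\nu^h\le1/4$. Consider the indices $k$ in one residue class modulo $h$ for which $\varepsilon/2<f_k(i)\le\varepsilon$. Let $p_k\in\mathbb R^N$ be row $i$ of $P_k$ without its entry $0$, and let $\xi_k(j):=\delta_k(j)-\delta_k(0)$ for $1\le j\le N$.

For two such indices $k<m$, inequality (3) gives $(p_k-p_m)\cdot\xi_k\ge\varepsilon/4$. As $|\xi_k|\le\sqrt N$, Lemma 2.2 applies with $t=\varepsilon/(4\sqrt N)$. Summing over the states and the classes, we get
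$$\#\{k:\varepsilon/2<\varphi_k\le\varepsilon\}=O(\varepsilon^{-a}).$$
The terms with $\varphi_k\le n^{-1/a}$ contribute at most $n^{1-1/a}$. The others contribute
$$O\Big(\sum_{j\ge0,\ 2^j<n^{1/a}}2^{j(a-1)}\Big)=O(n^{1-1/a}).\qquad∎$$

## § 3. A lower bound

We now show that Theorem 2.1 fails for the procedure of [1] if b) is dropped. The example also shows that the exponent in Theorem 2.2 is correct up to a shift of $N$ by at most $\lambda+8$.

**Theorem 3.1.** Let $\tau\equiv1$, $0<\beta<1$, $w_\lambda=1$, $\lambda\ge4$ and $N\ge\lambda+10$. There is a $\gamma>0$ with the following property. For every sufficiently large $n$ there are a process with $N$ states and finite action sets, and a vector $v_0$ with $Uv_0\ge v_0$, such that
$$\|v^*-v_n\|\ge\beta^{\lambda n}\exp\big(\gamma\,n^{1-2/(N-\lambda-7)}\big)\|v^*-v_0\|.$$
The maximizing actions are unique in each of the $n$ iterations.

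**Proof.** Two groups of states work in turn. One group carries the error through the current iteration. Meanwhile the other takes on values that make a prescribed action the best one in the next iteration. We first construct a run with some ties, and then remove them.

Each reward is minus a nonnegative cost, and every state has an action of cost zero. So $v^*=0$, and we work with $x=-v$. An action *yields* its cost plus $\beta$ times the expected value of $x$ in the next state. The procedure chooses actions of least yield in the first sweep. Probability that is not specified goes to an absorbing state $o$, where $x=0$.

*Parameters.* Put
$$b:=N-\lambda-7\ge3,\qquad q:=\lceil n^{1/b}\rceil,\qquad a:=\frac{\beta^{\lambda-2}(1-\beta)}2,\qquad\varepsilon:=\frac{1-\beta}{16\beta bq^2}.$$
For large $n$ the number $\varepsilon$ is small. The constants in $O(\varepsilon)$ depend only on $\beta$ and $\lambda$. Let $\varepsilon_k:=\varepsilon$ for even $k$ and $\varepsilon_k:=0$ for odd $k$. Define $X_k$ and $g_k$ for all integers $k$ by
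$$X_0=1,\qquad g_k=\varepsilon_k\beta^\lambda X_{k-1},\qquad X_k=\beta^\lambda X_{k-1}+g_k .$$

For even $k$ with $2\le k\le n+1$, choose distinct points $u_k\in\{1/q,2/q,\dots,1\}^b$. Let $p_k\in\mathbb R^{b+2}$ be the probability vector whose first $b+1$ entries are $(u_k,|u_k|^2)/(2b)$. Let
$$\theta_k:=\frac{|u_k|^2e+(-4bu_k,\,2b,\,0)}{4b}\in[-1,1]^{b+2}.$$
Then
$$p_l\cdot\theta_k=\frac{|u_l-u_k|^2}{4b}. \tag{5}$$
For odd $k$ let $p_k:=(1)$ and $\theta_k:=(0)$.

*The process.* The $N$ states are
$$o;\qquad s_2,\dots,s_\lambda;\qquad z_0,z_1;\qquad y_{0,0},\dots,y_{0,b+2};\qquad y_{1,0},y_{1,1}.$$
The actions are as follows. They cost nothing unless a cost is stated.

- From $s_2$ one may move to $z_0$ or to $z_1$. For $l\ge3$, the state $s_l$ moves to $s_{l-1}$.
- In $z_h$, the *rest* action moves to $y_{h,0}$ with probability $\pi_h$, where $\pi_1:=1-\varepsilon$ and $\pi_0:=(1-\varepsilon)^2$.
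- In $z_h$, for $1\le k\le n+1$ and $k\equiv h\pmod2$, *action $k$* costs $g_k$ and moves to $y_{h,j}$ with probability $p_k(j)$, $j\ge1$. The odd $k$ all give one and the same action.
- Each $y$-state has three moves: A goes to $s_{\lambda-1}$, B goes to $s_2$ with probability $\beta^{\lambda-3}$, and C goes to $s_\lambda$. It also has finitely many mixtures of B and C, chosen below.

*The run.* In iteration $k$ write $h:=k\bmod2$ and $h':=1-h$. We shall show that the value of $z_h$ after $t$ sweeps of this iteration is $Z_k(t)$, where
$$Z_k(0):=\pi_h\beta^{\lambda+1}X_{k-2},\qquad Z_k(1):=X_k/\beta,\qquad Z_k(t):=X_k\quad(2\le t\le\lambda-1).$$
For $t<0$ put $Z_k(t):=Z_{k-1}(t+\lambda)$. Note that $\beta^\lambda Z_k(0)=(\beta+O(\varepsilon))X_k$.

The induction hypothesis is that, at the start of iteration $k$:

(i) $x(s_l)=\beta^{l-1}Z_k(1-l)$ for $2\le l\le\lambda$;

(ii) $x(z_h)=Z_k(0)<x(z_{h'})$;

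(iii) $x(y_{h',j})=\beta^{\lambda-2}X_{k-1}$ for all $j$;

(iv) $x(y_{h,0})=\beta^\lambda Z_{k-1}(0)$;

(v) $x(y_{h,j})=(X_k-\beta g_k)/\beta^2+aX_{k-1}\theta_k(j)$ for $j\ge1$.

The case $k=1$, together with $x(z_0)=1$, defines the starting vector $x_0$. It has norm 1.

We determine the choices in iteration $k$. By (ii), $s_2$ moves to $z_h$. By (iii) and $\pi_{h'}<1$, the state $z_{h'}$ rests.

In $z_h$, action $k$ yields $X_k/\beta=(\beta^{\lambda-1}+O(\varepsilon))X_{k-1}$, by (v) and (5). Resting yields $(\beta^2+O(\varepsilon))X_{k-1}$, which is more since $\lambda\ge4$. If $k$ is even, an action $l\ne k$ yields at least
$$\frac{X_k}\beta-g_k+\frac{\beta aX_{k-1}}{4bq^2}=\frac{X_k}\beta+g_k .$$
So action $k$ is chosen. All these choices are strict.

In a $y$-state, (i) shows that every action yields $V_k:=\beta^{\lambda-1}X_{k-1}$ in the first sweep. We let all $y_{h,j}$ use A, let $y_{h',0}$ use C, and let the other $y_{h',j}$ use mixtures of B and C.

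By (i), A yields $V_k$ in sweeps $1,\dots,\lambda-2$. So in sweeps $2,\dots,\lambda-1$ the state $z_h$ has the value $g_k+\beta V_k=X_k$, as claimed. Consequently a move to $s_l$ yields $\beta^lZ_k(t-l)$ in sweep $t$, and (i) holds for $k+1$. In particular, the yields in the last two sweeps are:

| move | sweep $\lambda-1$ | sweep $\lambda$ |
|---|---|---|
| A | $\beta^{\lambda-1}Z_k(0)$ | $\beta^{\lambda-2}X_k$ |
| B | (not needed) | $\beta^{\lambda-1}X_k$ |
| C | $\beta^\lambda X_{k-1}$ | $\beta^\lambda Z_k(0)$ |

This gives (iii) and (iv) for $k+1$.

The values required by (v) for $k+1$ are $(\beta^{\lambda-2}+a\theta_{k+1}(j)+O(\varepsilon))X_k$. Since
$$\beta^{\lambda-1}<\beta^{\lambda-2}-a\qquad\text{and}\qquad\beta^{\lambda-2}+a<\beta^{\lambda-3}\le\beta,$$
they lie strictly between the last yields of B and C. We choose the mixtures that attain them.

Finally, $z_{h'}$ ends with the value $\pi_{h'}\beta^{\lambda+1}X_{k-1}=Z_{k+1}(0)$, and $z_h$ ends with $g_k+\beta^\lambda Z_k(0)$. After division by $\beta^\lambda X_{k-1}$, condition (ii) for $k+1$ becomes
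$$\beta\pi_{h'}<\varepsilon_k+\frac{\beta\pi_h}{1+\varepsilon_{k-1}} .$$
For even $k$ this says $\beta\varepsilon(1-\varepsilon)<\varepsilon$. For odd $k$ it says $1-\varepsilon<1/(1+\varepsilon)$. The induction is complete.

In the first sweep of the run no component of $x_0$ increases. For $s_3,\dots,s_\lambda$ this follows from $Z_0(1)\ge Z_0(2)=\dots=Z_0(\lambda-1)$. In $s_2$ and in the $z$- and $y$-states, the yields found above are strictly smaller than the starting values. Thus $Uv_0\ge v_0$.

After $n$ iterations,
$$x(s_2)=\beta X_n=\beta^{\lambda n+1}(1+\varepsilon)^{\lfloor n/2\rfloor}.$$
Since $q\le2n^{1/b}$, this is at least $\beta^{\lambda n}\exp(2\gamma n^{1-2/b})$ for some $\gamma>0$ and all large $n$.

*Removal of the ties.* Keep $g_k,p_k,\theta_k,\pi_h$, and take a small $\eta>0$. For $k\ge1$ redefine recursively
$$V_k:=\beta^{\lambda-1}X_{k-1},\qquad X_k:=g_k+\beta(V_k-\eta V_k^2).$$
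Give each $y$-state the move A at cost zero, and one further action for each $k=1,\dots,n$. That action is the move which the state used in iteration $k$, with its probabilities multiplied by $1-2\eta V_k$ and with cost $\eta V_k^2$.

Adjust $x_0$ and the mixtures so that (v) holds exactly with the new $X_k$. This is possible for small $\eta$, because the required values lay strictly between the yields of B and C. The mixtures used in an iteration influence neither $z$-state during that iteration, so they can be adjusted successively.

The formulas for $Z_k(1),\dots,Z_k(\lambda-1)$ then remain exact. Hence the unmodified moves A, B and C still all yield $V_k$ at the start of iteration $k$. The action made for iteration $l$ therefore yields
$$V_k-\eta V_k^2+\eta(V_l-V_k)^2 .$$
The $V_l$ are distinct, so $l=k$ is the unique best choice.

All other values depend continuously on $\eta$, and the finitely many remaining comparisons were strict. For small $\eta$ they persist, as does $Uv_0\ge v_0$. The lower bound then holds with the constant $\gamma$. ∎

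## § 4. Extensions and remarks

The proofs in § 1 and § 2 use nothing but (A). Theorems 2.1 and 2.2 therefore also hold for compact action sets with continuous data and $\tau\equiv1$. They hold as well for mixed stopping times and semi-Markov processes whenever (A) is satisfied. No convergence of the chosen rules is needed.

If $L^D$ is replaced by $\alpha I+(1-\alpha)L^D$ with $0<\alpha<1$, then $v^*$ is unchanged and $\nu$ becomes $\alpha+(1-\alpha)\nu$. Condition b) of Theorem 2.1 then holds automatically.

The constant $K$ must depend on $N$, as the familiar chain example shows. Take $\tau\equiv1$ and $0<\vartheta<\beta$. Let state 1 be absorbing and free of cost. Let each state $i\ge2$ move either to state 1 at cost $\vartheta^i$, or to state $i-1$ at no cost. Start from the return of the rule that always pays. One state switches in each iteration, and the error is $\vartheta^nE_0$ for $n\le N-2$. Hence $K\ge(\beta/\rho)^{N-2}$.

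We do not know whether $\log K$ in Theorem 2.1 has to be exponential in $N$. We also leave open whether the factor in Theorem 2.2 can be replaced by a constant for the procedure of [1] with $\lambda=2$ or $\lambda=3$.
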